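\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tower}{\mathsf{tower}}

\title{Privately Estimating Black-Box Statistics by Deterministic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinke and Steinke showed how to estimate an arbitrary black-box statistic under differential privacy, trading the amount of data against the number of evaluations. Their proof ends with a call to a private interior point or quasi-concave optimisation algorithm, and most of the difficulty lies inside that call. We give a short proof of their theorem from first principles. A deterministic induction rounds a robust estimate so that it takes few values on every small ball, and one truncated exponential mechanism picks among those values. The argument needs no composition theorem, no monotonisation and no amplification of the success probability.
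\end{abstract}

\tableofcontents

\section{Introduction}

The usual way to release a statistic $f(x)$ with differential privacy \cite{DMNS06} is to add noise in proportion to the sensitivity of $f$. This is impossible when $f$ is a black box about which nothing is known. We can still evaluate $f$ on subsets of the dataset and combine the answers privately. Sample-and-aggregate \cite{NRS07} uses a few small subsets, which wastes data. Linder, Raskhodnikova, Smith, and Steinke \cite{LRSS25} use all large subsets, which takes very many evaluations.

Steinke and Steinke \cite{SS26} obtained the tradeoff between these extremes by letting a covering design choose the subsets. To combine the answers, they build a monotone function, convert it into a low-sensitivity loss by the shifted inverse transformation \cite{FDY22}, and pass the loss to an algorithm of Bun, Dwork, Rothblum, and Steinke \cite{BDRS18} or of Cohen, Lyu, Nelson, Sarl\'os, and Stemmer \cite{CLNSS23}. The former is only sketched for approximate differential privacy, and the success probability of the latter must be raised to $1$ by a further argument; see \cite[Appendix A.2]{SS26}. A complete proof along this route therefore includes the privacy analysis of a recursive randomised algorithm.

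\subsection{Our Contributions}

We give a simpler, self-contained proof of the main theorem of \cite{SS26}. Below, $C(n,m,t)$ is the covering number of Definition \ref{def:cover} and $\log^*$ is the iterated logarithm.

\begin{theorem}[Main Result; {\cite[Theorem 1.1]{SS26}}]\label{thm:main}
Fix a set $\cX$, a finite set $\cY\subseteq\mathbb{R}$ with $|\cY|\ge2$, and parameters $\eps>0$ and $0<\delta<1$. There is an integer
\begin{equation}\label{eq:t}
t=\left\lceil\frac1\eps\log(1/\delta)\right\rceil\cdot\exp(O(\log^*|\cY|))
\end{equation}
for which the following holds. Let $n\ge m\ge t$ and
\begin{equation}\label{eq:k}
k=C(n,m,t)<\frac{\binom nt}{\binom mt}\left(1+\log\binom mt\right)+1\le O\left(\left(\frac{ne}{m}\right)^t t\log m\right).
\end{equation}
Then every $f:\cX^*\to\cY$ admits an algorithm $M^f:\cX^n\to\cY$ with three properties.
\begin{itemize}
\item \textbf{Privacy:} $M^f$ satisfies $(\eps,\delta)$-differential privacy.
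\item \textbf{Statistical Accuracy:} For every distribution $\cD$ on $\cX$ and all $\alpha,\beta,\nu\in\mathbb{R}$,
\[
\Pr_{X\gets\cD^{n-m}}\big[|f(X)-\nu|\le\alpha\big]\ge1-\beta
\quad\Longrightarrow\quad
\Pr_{X\gets\cD^{n}}\big[|M^f(X)-\nu|\le\alpha\big]\ge1-k\beta .
\]
\item \textbf{Oracle Efficiency:} $M^f(x)$ depends on $f$ and $x$ only through the values of $f$ on $k$ subsets of $x$, each of size $n-m$.
\end{itemize}
\end{theorem}

Some remarks on the statement and the proof:
\begin{enumerate}
\item The proof consists of three short lemmata in Section \ref{sec:alg}. It invokes no outside result. The classical counting bound \eqref{eq:k} is reproved in Appendix \ref{app:cover}.
\item The parameter $t$ is explicit. With $j=\log^*|\cY|$ and $\delta\le1/2$, every integer $t\ge(4j+5)\,2^{j+2}\lceil\frac1\eps\log(1/\delta)\rceil$ works.
\item We prove privacy against the replacement of a record, which includes the additions and removals considered in \cite{SS26}.
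\item The formula for $t$ is written without a ceiling in \cite{SS26}. The ceiling costs at most a factor of $2$ when $\eps\le\log(1/\delta)$. For unrestricted $\eps$ it cannot be omitted (Appendix \ref{app:ceiling}).
\end{enumerate}

\subsection{Our Techniques}

\textbf{Robustness:} We keep the queries of \cite{SS26} and regard the vector of $k$ answers as a vertex of a graph, in which one edge accounts for changing one record. By the covering property, vectors within distance $t$ agree in some coordinate. This gives a one-line estimator $g$ that stays between the smallest and largest true answers even if $t/2$ records are changed.

\textbf{Rounding:} A private algorithm can choose among the values that a function takes near the input, provided there are few of them. The function $g$ may take many, so we round it. Where $g$ varies by about $2^\ell$, we round to a multiple of $2^\ell$. This keeps the value within the local range of $g$ and leaves at most four possibilities for each $\ell$. The scale $\ell$ may itself take many values near the input. But $\ell$ is again a function on the same graph, and its range has logarithmic size, so we first round it by induction. After $j=\log^*|\cY|$ levels, at most $4^j$ values remain on each small ball.

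\textbf{Sampling:} One draw from a truncated exponential mechanism now finishes the job. This is the only randomised step of the aggregation, and every value it can return is acceptable.

\section{Related Work}

\subsection{Black-Box Estimation}
Theorem \ref{thm:main}, the use of covering designs, and the union bound that yields statistical accuracy are all due to \cite{SS26}, which builds on \cite{NRS07,FDY22,LRSS25}. Only the aggregation of the answers is different here. Brown, Linder, Majid, and Singhal \cite{BLMS26} give faster algorithms when $f$ is monotone. Afzali, Ashtiani, and Smith \cite{AAS26} handle vector-valued $f$, with queries to all large subsets, by a reduction to private quasi-concave optimisation. They use Helly's theorem to find a robust point, and our Lemma \ref{lem:robust} is a one-dimensional argument of that kind.

\subsection{Recursion on the Scale}
The idea of finding the scale of a good interval by recursing on a domain of logarithmic size is due to Beimel, Nissim, and Stemmer \cite{BNS13}. It is the closest precursor of our Lemma \ref{lem:round}. Related recursions appear in \cite{BNSV15,BDRS18,CLNSS23}, and \cite{AAS26} gives a self-contained version with an $8^{\log^*|\cY|}$ dependence on the range and a positive failure probability. These algorithms make private random choices at each level of the recursion. Their analyses must track privacy loss and failure events across the levels. Our simplification is to run the whole recursion deterministically, with a count of values as the invariant, and to introduce privacy once at the end. In this form the recursion resembles the colour reduction of Cole and Vishkin \cite{CV86}.

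\subsection{Rounding and Selection}
Deterministic roundings with few values on each ball have been studied in Euclidean space \cite{VDPRV22} and used for private linear queries \cite{GKKM26}. Lemma \ref{lem:round} concerns an arbitrary graph, where the right scale varies from point to point. We have not seen it stated before. Lemma \ref{lem:sample} is a standard kind of argument. It applies the exponential mechanism \cite{MT07} to the inverse sensitivity score \cite{AD20}, truncated in the spirit of the choosing mechanism \cite{BNS13} and of the reductions from robustness to privacy in \cite{AUZ23,HKMN23}.

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\cX^*=\bigcup_n\cX^n$, and $\log$ is the natural logarithm. For $x\in\cX^n$ and $T\subseteq[n]$, the subtuple of $x$ indexed by $T$ is $x_T$. The smallest and largest coordinates of a vector $a$ are $\min a$ and $\max a$. Put $\tower(0)=1$ and $\tower(j+1)=2^{\tower(j)}$. Then $\log^*N$ is the least $j$ with $\tower(j)\ge N$.

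In an undirected graph with vertex set $V$, let $d$ be the shortest-path distance and let $B(v,r)=\{u\in V:d(u,v)\le r\}$. For bounded $g:V\to\mathbb{Z}$, the \emph{local range} of $g$ is the interval of integers
\[
I_g(v,r)=\Big\{y\in\mathbb{Z}:\min_{u\in B(v,r)}g(u)\le y\le\max_{u\in B(v,r)}g(u)\Big\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:nest}
I_g(u,r)\subseteq I_g(v,r+r')\qquad\text{whenever }d(u,v)\le r'.
\end{equation}

\subsection{Differential Privacy}
\begin{definition}[Differential Privacy \cite{DMNS06,DKMMN06}]
An algorithm $M:\cX^n\to\cY$ is $(\eps,\delta)$-differentially private if $\Pr[M(x)\in S]\le e^\eps\Pr[M(x')\in S]+\delta$ for every $S\subseteq\cY$ and every pair $x,x'\in\cX^n$ differing in one position.
\end{definition}
In \cite{SS26}, a missing record is represented by a null element $\bot\in\cX$, and neighbours differ by changing one entry to or from $\bot$. Such pairs are covered by the definition above.

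\subsection{Covering Designs}
\begin{definition}[Covering Design]\label{def:cover}
Sets $S_1,\dots,S_k\subseteq[n]$ of size $m$ form an $(n,m,t)$-covering design if each subset of $[n]$ with at most $t$ elements lies inside some $S_i$. The least possible $k$ is $C(n,m,t)$.
\end{definition}

\section{Our Algorithm}\label{sec:alg}

Relabel $\cY$ as $\{0,\dots,|\cY|-1\}$, preserving its order, and set
\begin{equation}\label{eq:params}
j=\log^*|\cY|,\qquad R=1+\left\lceil\frac2\eps\log\frac{2\cdot4^j}{\delta}\right\rceil,\qquad s=2^{j+1}R .
\end{equation}
Fix an $(n,m,t)$-covering design $S_1,\dots,S_k$ with $t\ge2s$. The \emph{answer graph} has vertex set $\cY^k$. Distinct vectors $a,b$ are adjacent if some position $p\in[n]$ satisfies
\begin{equation}\label{eq:edge}
a_i=b_i\quad\text{for all $i$ with }p\in S_i .
\end{equation}
On this graph define
\begin{equation}\label{eq:g}
g(b)=\max_{c\in B(b,s)}\min c ,
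\end{equation}
and fix a rounding $h$ of $g$ as given by Lemma \ref{lem:round} below with $D=2R$. The graph and the functions $g,h$ do not depend on $f$ or $x$.

\begin{algorithm}[h]
\caption{Black-Box Estimation by Rounding}\label{alg:main}
\begin{algorithmic}[1]
\State Query $a_i=f(x_{[n]\setminus S_i})$ for each $i\in[k]$.
\State Return $y\in h(B(a,R))$ with probability proportional to $\exp\big(-\tfrac\eps2\,d(a,h^{-1}(y))\big)$.
\end{algorithmic}
\end{algorithm}

There is one lemma for each of the three steps: robustness, rounding, and sampling.

\begin{lemma}[Robustness]\label{lem:robust}
The function $g$ in \eqref{eq:g} satisfies $I_g(a,s)\subseteq[\min a,\max a]$ for every $a\in\cY^k$.
\end{lemma}
\begin{proof}
Let $b\in B(a,s)$. Then $a\in B(b,s)$, so $g(b)\ge\min a$. Any $c\in B(b,s)$ is joined to $a$ by a path with at most $2s\le t$ edges. Each edge has a position $p$ as in \eqref{eq:edge}, and some $S_i$ contains all these positions. Coordinate $i$ is constant along the path, so $\min c\le c_i=a_i\le\max a$. Hence $g(b)\le\max a$.
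\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $V$ be the vertex set of any graph and let $j,D\ge0$ be integers. For every $g:V\to\{0,\dots,\tower(j)-1\}$ there is $h:V\to\mathbb{Z}$ such that
\begin{itemize}
\item[(a)] $h(v)\in I_g\big(v,(2^j-1)D\big)$ for every $v\in V$, and
\item[(b)] $h$ takes at most $4^j$ values on every $U\subseteq V$ of diameter at most $D$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j=0$, take $h=g=0$. Assume the lemma for $j$, put $r=(2^j-1)D$ and $L=\tower(j)$, and let $g:V\to\{0,\dots,2^L-1\}$. For each $v$, choose a scale $\lambda(v)\in\{0,\dots,L-1\}$ with
\[
2^{\lambda(v)}\le|I_g(v,r+D)|\le2^{\lambda(v)+1}.
\]
Let $\mu$ be the rounding of $\lambda$ given by the induction hypothesis. By (a) for $\mu$, each $v$ has $u,u'\in B(v,r)$ with $\lambda(u)\le\mu(v)\le\lambda(u')$. So \eqref{eq:nest} gives
\begin{align}
|I_g(v,D)|&\le|I_g(u,r+D)|\le2^{\mu(v)+1},\label{eq:narrow}\\
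|I_g(v,2r+D)|&\ge|I_g(u',r+D)|\ge2^{\mu(v)}.\label{eq:wide}
\end{align}
By \eqref{eq:wide}, $I_g(v,2r+D)$ contains a run of $2^{\mu(v)}$ consecutive integers that includes $g(v)$. Let $h(v)$ be the multiple of $2^{\mu(v)}$ in such a run. Since $2r+D=(2^{j+1}-1)D$, this proves (a).

For (b), let $U$ have diameter at most $D$, and let $\ell$ be one of the at most $4^j$ values of $\mu$ on $U$. Applying \eqref{eq:narrow} at a point of $U$ where $\mu=\ell$ shows that $g(U)$ lies in an interval of length less than $2\cdot2^\ell$. At every point of $U$ where $\mu=\ell$, the value of $h$ is a multiple of $2^\ell$ within $2^\ell$ of that interval. These multiples lie in an interval of length less than $4\cdot2^\ell$, so there are at most $4$ of them. Thus $|h(U)|\le4^{j+1}$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Let $V$ be the vertex set of any graph. Suppose $h:V\to\mathbb{Z}$ takes at most $K$ values on every ball of radius $R$, where $R\ge1+\frac2\eps\log(2K/\delta)$ is an integer. Let $w_v(y)=\exp(-\frac\eps2d(v,h^{-1}(y)))$ for $y\in h(B(v,R))$ and $w_v(y)=0$ otherwise, and let $P_v$ be the distribution proportional to $w_v$. Then $P_u(S)\le e^\eps P_v(S)+\delta$ for all adjacent $u,v$ and all $S\subseteq\mathbb{Z}$.
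\end{lemma}
\begin{proof}
Write $w_v(S)=\sum_{y\in S}w_v(y)$ and $Z_v=w_v(\mathbb{Z})$, so that $Z_v\ge w_v(h(v))=1$. We have $w_u(y)\le e^{\eps/2}w_v(y)$ unless $d(u,h^{-1}(y))=R$. There are at most $K$ such exceptions, with total $w_u$-weight at most $\eta:=Ke^{-\eps R/2}\le e^{-\eps/2}\delta/2$. Hence $w_u(S)\le e^{\eps/2}w_v(S)+\eta$, and by symmetry $Z_v\le e^{\eps/2}Z_u+\eta$. Therefore
\[
w_u(S)\le e^{\eps/2}P_v(S)\,\big(e^{\eps/2}Z_u+\eta\big)+\eta\le e^\eps P_v(S)\,Z_u+\delta .
\]
Divide by $Z_u\ge1$.
\end{proof}

The lemmata combine to give a guarantee for every input.

\begin{theorem}[Main Result -- General Version]\label{thm:general}
Let $j,R$ be as in \eqref{eq:params} and let $n\ge m\ge t\ge2^{j+2}R$. With any $(n,m,t)$-covering design, Algorithm \ref{alg:main} is $(\eps,\delta)$-differentially private. On every input $x$, its output $y$ is an element of $\cY$ with
\[
\min_{i\in[k]}f(x_{[n]\setminus S_i})\le y\le\max_{i\in[k]}f(x_{[n]\setminus S_i}).
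\]
\end{theorem}
\begin{proof}
If two datasets differ only in position $p$, then their answer vectors satisfy \eqref{eq:edge}, so they are equal or adjacent. A ball of radius $R$ has diameter at most $D=2R$, so $h$ takes at most $4^j$ values on it by Lemma \ref{lem:round}(b). Privacy now follows from Lemma \ref{lem:sample} with $K=4^j$.

The output is $h(b)$ for some $b\in B(a,R)$. By Lemma \ref{lem:round}(a), Equation \eqref{eq:nest}, and Lemma \ref{lem:robust},
\[
h(b)\in I_g\big(b,(2^j-1)2R\big)\subseteq I_g(a,s)\subseteq[\min a,\max a].
\]
As $h(b)$ is an integer, it belongs to $\cY$. The inequalities are preserved when we undo the relabelling of $\cY$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run Algorithm \ref{alg:main} with $t=2^{j+2}R$ and a smallest covering design. Oracle efficiency is immediate, privacy is part of Theorem \ref{thm:general}, and \eqref{eq:k} is Proposition \ref{prop:cover}. If $X\gets\cD^n$, then each $X_{[n]\setminus S_i}$ has distribution $\cD^{n-m}$. So with probability at least $1-k\beta$ all $k$ answers lie in $[\nu-\alpha,\nu+\alpha]$, and then so does the output.

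It remains to check \eqref{eq:t}. If $\delta\le1/2$, then $\log(2\cdot4^j/\delta)\le(2j+2)\log(1/\delta)$, which gives
\[
t\le(4j+5)\,2^{j+2}\left\lceil\tfrac1\eps\log(1/\delta)\right\rceil .
\]
If $\delta>1/2$, use the privacy parameters $(\log\frac54,\frac14)$ instead. This ensures $(0,\frac12)$-differential privacy with $t\le7(4j+5)2^{j+2}$.
\end{proof}

\section{Discussion}

\subsection{Interpretation}
Lemmas \ref{lem:round} and \ref{lem:sample} hold on any graph, and together they reprove the optimisation result that the earlier proof imports. Let $q(x,y)$ have sensitivity $1$ in $x$ and be quasi-concave in $y\in\cY$. On the graph of neighbouring datasets, let $g(x)$ be a maximiser of $q(x,\cdot)$. If $d(x,x')\le s$, then
\[
q(x,g(x'))\ge q(x',g(x'))-s\ge q(x',g(x))-s\ge q(x,g(x))-2s .
\]
By quasi-concavity, every point of $I_g(x,s)$ is within $2s$ of optimal. Rounding and sampling therefore maximise $q$ privately with additive error $2s$ and with probability $1$. The dependence on $|\cY|$ matches the $\widetilde\Theta(2^{\log^*|\cY|})$ bound of \cite{CLNSS23}.

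\subsection{Limitations \& Further Work}
Theorem \ref{thm:main} bounds the number of queries and says nothing about running time. A direct implementation of Algorithm \ref{alg:main} searches a graph with $|\cY|^k$ vertices. This is generally much slower than the aggregation in \cite{SS26}, which is itself not known to be efficient. It would be interesting to know whether the rounding and the distances to its level sets can be computed faster, and whether some covering designs allow $t$ to be polynomial in $\log^*|\cY|$ across the whole tradeoff.

\appendix

\section{Covering Designs}\label{app:cover}

The bound and its proof are classical \cite{ES74}; see also \cite[Appendix B]{SS26}.

\begin{proposition}\label{prop:cover}
The inequalities \eqref{eq:k} hold for all integers $n\ge m\ge t\ge2$.
\end{proposition}
\begin{proof}
A uniformly random $m$-subset of $[n]$ contains a given $t$-subset with probability $1/Q$, where $Q=\binom nt/\binom mt$. After $\lceil Q\log\binom mt\rceil$ independent draws, the expected number of uncovered $t$-subsets is at most $\binom nt\exp(-\log\binom mt)=Q$. Fix an outcome with at most $Q$ uncovered subsets and add one $m$-set for each. The resulting design has fewer than $Q(1+\log\binom mt)+1$ sets. The second inequality follows from $\binom nt\le(ne/t)^t$ and $(m/t)^t\le\binom mt\le m^t$.
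\end{proof}

\section{The Ceiling in Theorem \ref{thm:main}}\label{app:ceiling}

This appendix is not part of the proof. It shows that the ceiling in \eqref{eq:t} is needed when $\eps$ is unrestricted, by a Ramsey argument in the style of \cite{ALMM19}.

Without the ceiling, the theorem would allow $m=t=1$ and $n=2$ with $\delta=1/4$ and $\eps=\exp(O(\log^*|\cY|))$. Let $\cX=\cY\cup\{\bot\}$ and let $f$ return its argument on each single element of $\cY$. For $a<b$, apply statistical accuracy with $\cD$ uniform on $\{a,b\}$ and $\beta=0$. This forces $M^f(a,b)\in[a,b]$ with probability $1$. So for $a<c<b$, the output lies in one of $[a,c]$ and $[c,b]$ with probability at least $1/2$. Privacy, even for removals only, then gives
\[
\Pr\big[M^f(\bot,b)\in[a,c]\big]\ge e^{-\eps}/4\qquad\text{or}\qquad\Pr\big[M^f(a,\bot)\in[c,b]\big]\ge e^{-\eps}/4 .
\]
Colour each triple by an alternative that holds. A monochromatic set of size $2z+1$ yields $z$ disjoint intervals, each of mass at least $e^{-\eps}/4$ under a single distribution: take $b$ to be its largest element for the first colour, or $a$ its smallest for the second. Thus $z\le4e^\eps$. But every two-colouring of the triples of an $N$-element set has a monochromatic set of size $\Omega(\log\log N)$ \cite{ER52}. Hence $\eps\ge\log\log\log|\cY|-O(1)$, which is a contradiction for large $\cY$.

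\end{document}
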